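# At Equal Depth, Logarithmic Pruning Is Not All You Need

Claude

*Autonomous unpublished manuscript*

## Abstract

The Strong Lottery Ticket Hypothesis asserts that a wide enough random network can be pruned, with no training, into an approximation of any smaller target network. The known proofs give the random network more layers than the target, and one additional layer is known to allow logarithmic overparameterization. We study ReLU networks of *equal* depth, and find that the answer depends on the initialization.

For two-layer targets of width $n$ and accuracy $\varepsilon$, the logarithm of the required width is $\Theta(n^{1/4}\varepsilon^{-2})$ for uniform weights and $\tilde\Theta(n^{1/5}\varepsilon^{-8/5})$ for Gaussian weights. Under these standard initializations, polynomial overparameterization thus fails even at constant accuracy. For hyperbolic weights the required width is $n^{\Theta(1/\varepsilon^2)}$, and this is optimal among i.i.d. initializations. The upper bounds hold at every depth. We also prove that logarithmic overparameterization fails at every depth, whatever the initialization.

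## 1 Introduction

Frankle and Carbin (2019) observed that large networks contain small subnetworks that can be trained successfully on their own. Ramanujan et al. (2020) then found accurate subnetworks inside networks that had never been trained. This suggested that choosing a mask could replace choosing the weights.

Malach et al. (2020) proved such a statement for a random network polynomially wider than the target and twice as deep. Orseau, Hutter and Rivasplata (2020) reduced the overhead to logarithmically many neurons per target weight, using a hyperbolic weight distribution. Pensia et al. (2020) obtained a logarithmic width factor with uniform weights, which made the choice of distribution look unimportant. Burkholz (2022) kept a logarithmic factor while lowering the depth from $2\ell$ to $\ell+1$.

All these theorems compare a pruned network with a *shallower* target. Yet a single layer can be worth exponentially many neurons (Eldan and Shamir, 2016; Safran, 2026b). To compare pruning with training, we should give both the same depth.

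We determine the cost of doing so. The table gives the width needed for targets of width $n$.

| Initialization | Sufficient at every fixed depth | Necessary at depth 2 |
|---|---|---|
| Uniform | $\exp O(n^{1/4}\varepsilon^{-2})$ | $\exp \Omega(n^{1/4}\varepsilon^{-2})$ |
| Gaussian | $\exp O(n^{1/5}\varepsilon^{-8/5}\ln^3 n)$ | $\exp \Omega(n^{1/5}\varepsilon^{-8/5})$ |
| Hyperbolic | $n^{O(1/\varepsilon^2)}$ | $n^{\Omega(1/\varepsilon^2)}$, for any i.i.d. law |

The first two rows refute the equal-depth hypothesis with polynomial width for standard initializations. The last row is, to our knowledge, the first equal-depth guarantee with polynomial width at each fixed accuracy. We further show that no width bound polynomial in $n$ and $\ln(1/\varepsilon)$ holds at any depth $\ell\ge2$. So the one layer that Burkholz adds cannot be removed.

**How this paper is organized.** Sections 2 and 3 set up the problem, and Section 4 explains the ideas. The theorems are in Section 5, and the lemma behind the upper bounds is in Section 6. Appendix A proves two lemmas used for the lower bounds.

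## 2 Notation and definitions

We write $\sigma(y)=\max\{0,y\}$, $L=\ln n$, and $\|\cdot\|$ for the Euclidean and spectral norms. The letters $c,C$ denote positive absolute constants that may change from line to line. The constants $n_0,\varepsilon_0,c_0,c_1,\dots$ are also absolute.

For $\ell\ge2$, the class $\mathcal F(n,\ell)$ of *target networks* consists of the maps
$$F(x)=W_\ell\,\sigma(W_{\ell-1}\cdots\sigma(W_1x)),\qquad W_q\in\mathbb R^{n\times n},\quad\|W_q\|\le1 .$$
Narrower layers are included by padding with zeros.

The *large network* $G$ has the same form, the same depth $\ell$, and $n$ inputs and outputs. Its hidden layers have width $N\ge n$. A *pruned network* $\hat G$ results from setting some weights of $G$ to zero. It is an *$\varepsilon$-ticket* for $F$ if
$$\sup_{\|x\|\le1}\|F(x)-\hat G(x)\|\le\varepsilon .$$
A *masked row* is a row of the first weight matrix of $G$ with any subset of its entries set to zero.

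Unless stated otherwise, the weights of $G$ are independent and follow one of three laws. Each law has a *rate* $r$.

| Initialization | Law of a weight | Rate $r$ |
|---|---|---|
| Uniform | $U[-1,1]$ | $n^{1/4}\varepsilon^{-2}$ |
| Gaussian | $\mathcal N(0,1)$ | $n^{1/5}\varepsilon^{-8/5}$ |
| Hyperbolic | density $1/(10\lvert u\rvert\ln d)$ on $d^{-5}\le\lvert u\rvert\le1$ | $\varepsilon^{-2}\ln n$ |

Here $d$ is the fan-in of the layer. The hyperbolic law is that of Orseau et al., with cutoffs tied to the fan-in. We put $r^*=rL^3$ in the Gaussian case and $r^*=r$ otherwise.

## 3 Objective

**Objective:** Draw $G$ once, so that with high probability it contains an $\varepsilon$-ticket for every $F\in\mathcal F(n,\ell)$.

**Question:** What is the smallest width $N$ that achieves this without adding a layer?

The difficulty lies in the first layer. Earlier constructions spend a layer on making many copies of each input coordinate, so that a neuron can choose among many random weights for it. At equal depth, a first-layer neuron has one weight per coordinate, which it can only keep or discard.

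## 4 Construction of the Tickets and Main Ideas

This section is an informal overview.

**Masks as samplers.** By keeping a weight with a probability that depends on its value, we can produce any law made of an atom at zero and a density below the initial density. A masked weight can therefore be an unbiased estimate of a small target weight $v$. The variance is about $|v|^{3/2}$ under the uniform law and about $v^2\ln n$ under the hyperbolic law. Summed over a column of $W_1$, these variances give $n^{1/4}$ and $\ln n$. Gaussian tails allow the target to be scaled up first, which turns $1/4$ into $1/5$.

**Cancelling the noise.** Averaging noisy neurons yields a blurred ReLU. We sample at several noise levels and let the second layer extrapolate to zero noise. The extrapolation has exponentially large coefficients, yet it must be stable for all inputs. We achieve this with a family of laws whose Fourier transforms stay bounded by 1 even at *complex* noise levels.

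**Why the cost is unavoidable.** We choose target rows whose entries lie at several scales, so that no masked row can align with them. A suitable random input then makes each target neuron visible at a frequency where every masked neuron is exponentially damped.

## 5 Theoretical Results

**Theorem 1 (Tickets at equal depth).** Let $n\ge n_0$, $n^{-1/100}\le\varepsilon\le1$, $\ell\ge2$ and $\delta\in(0,1)$. Under each of the three initializations, if
$$N\ge(\ell\ln(3/\delta))^{C}\exp(Cr^*),$$
then with probability at least $1-\delta$ the network $G$ contains an $\varepsilon$-ticket for every $F\in\mathcal F(n,\ell)$.

*Proof.* **Step 1. The first layer.** Fix $F$ and apply Lemma 6 to $W_1$. It provides coefficients $a_1,\dots,a_K$ and laws $\pi_{jk}$ on $\{\|u\|\le n\}$ such that
$$h_j(x)=\sum_k a_k\,\mathbb E_{u\sim\pi_{jk}}\sigma(u\cdot x)\qquad\text{satisfies}\qquad\|h(x)-\sigma(W_1x)\|\le\varepsilon/4$$
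on the unit ball. It also provides a sampling rule for each $\pi_{jk}$. The rule accepts a first-layer neuron with probability at least $p$ and masks it so that, given acceptance, its weight vector has law $\pi_{jk}$.

Put $B=N^{1/100}$. By that lemma and the assumption on $N$,
$$B\ge\max\Big\{n,\ \ell,\ K,\ \sum_k|a_k|,\ 1/p,\ \ln(3/\delta)\Big\}.$$
Let $M=\lceil B^{20}\rceil$ and $\gamma=B^{-30}$. Split the first hidden layer into $nK$ groups of size at least $B^{97}$. Apply the rule for $\pi_{jk}$ independently to the neurons of group $(j,k)$.

**Step 2. The other layers.** Split each later hidden layer into $n$ groups of size at least $B^{97}$, one for each target neuron. Each output neuron forms its own group. Choose the masks as follows.

- A neuron of group $i$ in layer 2 keeps $M$ connections from each group $(j,k)$. They are chosen uniformly among those that come from accepted neurons and have weight within $\gamma$ of $(W_2)_{ij}a_k/M$.
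- A neuron of group $i$ in layer $q\ge3$ keeps $M$ connections from each group $j$. They are chosen uniformly among those with weight within $\gamma$ of $(W_q)_{ij}/M$.

These weights have density at least $1/(10\ln N)$ on $N^{-5}\le|u|\le1$. Each connection is therefore a candidate with probability at least $p\gamma/(20\ln N)\ge B^{-32}$. By Chernoff's bound, a given selection has fewer than $M$ candidates with probability at most $\exp(-B^{64})$.

**Step 3. Error propagation.** Fix $x$ in the unit ball. In layer 2, each selection is an i.i.d. sample from $\pi_{jk}$, with activations in $[0,n]$. In later layers, conditionally on the earlier ones, each selection is a uniformly random $M$-subset of a group.

Hoeffding's inequality holds with or without replacement. As long as the activations lie in $[0,n]$, each sample mean is thus within $B^{-5}$ of its population mean, except with probability $2\exp(-2B^8)$.

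Suppose that no exception occurs, and let $y_q\in\mathbb R^n$ list the mean activations of the groups of layer $q\ge2$. Every preactivation in group $i$ of layer 2 differs from $(W_2h(x))_i$ by at most
$$nB\cdot B^{-5}+nKM\gamma n\le3B^{-3}.$$
Likewise, every preactivation in group $i$ of layer $q\ge3$ is within $3B^{-3}$ of $(W_qy_{q-1})_i$. By induction, $y_q$ is within $\varepsilon/4+3q\sqrt nB^{-3}\le\varepsilon/3$ of the output of layer $q$ of $F$. The same induction keeps the hidden activations after layer 1 in $[0,2]$. Hence $\|\hat G(x)-F(x)\|\le\varepsilon/3$, except with probability $\exp(-B^7)$.

**Step 4. All inputs and all targets.** The masks do not depend on $x$. After layer 1, the kept weights entering a neuron have absolute sum at most $2B^2$, so $\hat G$ is $B^{3\ell}$-Lipschitz. The unit ball has a $B^{-3\ell-1}$-net of size at most $\exp(B^3)$. Accuracy $\varepsilon/3$ on this net gives accuracy $\varepsilon/2$ on the ball.

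Covering each $W_q$ to within $\varepsilon/(2\ell)$ in spectral norm gives an $\varepsilon/2$-net of $\mathcal F(n,\ell)$ of size at most $(6\ell/\varepsilon)^{\ell n^2}\le\exp(B^4)$. The total failure probability is at most $\exp(B^3+B^4-B^7)\le\delta$. ∎

**Theorem 2 (Matching lower bounds).** Let $\ell=2$, $n\ge n_0$ and $n^{-1/100}\le\varepsilon\le\varepsilon_0$. Let the weights of $G$ be independent, identically distributed within each layer, and of second moment at most $N$. If the first layer is uniform or Gaussian up to scaling, let $r$ be the corresponding rate. For any other law let $r=\varepsilon^{-2}\ln n$. If
$$n\le N\le\exp(cr),$$
then there is $F\in\mathcal F(n,2)$ such that, with probability at least $1-3/n$, $G$ contains no $\varepsilon$-ticket for $F$. This remains true if $\hat G$ may use arbitrary biases.

*Proof.* **Step 1. The target.** Lemma A.1 gives orthonormal vectors $w_1,\dots,w_m$ with $m\ge n/64$. Let $\theta^\perp$ denote the component of $\theta$ orthogonal to all of them. With probability at least $1-1/n$, every scalar multiple $\theta$ of a masked row satisfies, for every $j$,
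$$\theta\cdot w_j\ge2\ \text{ and }\ \max_{j'\ne j}|\theta\cdot w_{j'}|\le1\quad\Longrightarrow\quad\|\theta\|^2+\varepsilon^{-2}\|\theta^\perp\|^2\ge cr.\tag{1}$$
By Chebyshev's inequality, all weights of $G$ are at most $N^2$ in absolute value with probability at least $1-2/n$. Assume both events. Let $F_j(x)=\sigma(w_j\cdot x)$ for $j\le m$, and let the other outputs of $F$ be zero.

**Step 2. A random input.** Let $\zeta$ be the density of $c\sum_{k\ge1}k^{-10/9}U_k$. Here the $U_k$ are independent and uniform on $[-1,1]$, and $c$ is small enough that the support lies in $[-\frac12,\frac12]$. The transform $\hat\zeta(y)$ is a product of sinc functions. Bounding the first $c|y|^{0.9}$ factors by $1/2$ gives $|\hat\zeta(y)|\le C\exp(-c|y|^{0.9})$.

Let $Z_1,\dots,Z_m$ be independent with density proportional to $\hat\zeta^2$. Their characteristic function $\varphi$ is proportional to $\zeta*\zeta$, so it is nonnegative and supported in $[-1,1]$. Put
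$$c_0=\frac1{2\pi}\int_2^4\varphi(\tau-3)e^{-\tau^2/2}\frac{d\tau}{\tau^2}\in(0,1),\qquad c_1=\frac{c_0}{128},\qquad\Xi=\frac{c_0\sqrt m}{4\varepsilon}.$$
With independent standard Gaussian vectors $\Gamma_1,\Gamma_2\in\mathbb R^n$, define
$$X=\Xi^{-1}\Big(\sum_jZ_jw_j+\Gamma_1+\frac{c_1}\varepsilon\,\Gamma_2^\perp\Big).$$

Truncating the $Z_j$ at $n^{1/3}$ and applying Bernstein's inequality gives $\sum_jZ_j^2\le Cn$, except with probability $\exp(-cn^{0.3})$. Also $\|\Gamma_1\|,\|\Gamma_2\|\le2\sqrt n$, except with probability $e^{-cn}$. On these events, $\|X\|\le C\varepsilon+\frac12\le1$.

Suppose that $\hat G$ is an $\varepsilon$-ticket. The map $F-\hat G$ is $N^7$-Lipschitz, so $\|F(x)-\hat G(x)\|\le\varepsilon+N^7\|x\|$ everywhere. We have $\ln N\le n^{0.27}$ and $\mathbb E\|X\|^4\le C$. Applying Cauchy–Schwarz on the event $\|X\|>1$ therefore yields
$$\mathbb E\|F(X)-\hat G(X)\|^2\le2\varepsilon^2.\tag{2}$$

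**Step 3. The correlation of one neuron.** Fix $j$ and $u\in\mathbb R^n$. With $\theta=\tau u/\Xi$,
$$\chi(\tau):=\mathbb E\,e^{\mathrm i\tau u\cdot X-3\mathrm iZ_j}=\varphi(\theta\cdot w_j-3)\prod_{j'\ne j}\varphi(\theta\cdot w_{j'})\,\exp\Big(-\frac{\|\theta\|^2}2-\frac{c_1^2\|\theta^\perp\|^2}{2\varepsilon^2}\Big).$$
This vanishes unless the premise of (1) holds. In particular it vanishes for $|\tau|<2\Xi/\|u\|$. So $\chi(0)=\chi'(0)=0$, which means that affine functions of $X$ are orthogonal to $e^{3\mathrm iZ_j}$. We now use
$$\sigma(y)=\frac y2+\frac1{2\pi}\int_{\mathbb R}\frac{1-\cos\tau y}{\tau^2}\,d\tau.\tag{3}$$
For any bias $\beta$, it gives
$$\mathbb E\big[\sigma(u\cdot X+\beta)e^{-3\mathrm iZ_j}\big]=-\frac1{2\pi}\int_{\mathbb R}e^{\mathrm i\tau\beta}\chi(\tau)\frac{d\tau}{\tau^2}.$$
For $u=w_j$ and $\beta=0$ this equals $-c_0/\Xi$. For a masked row $u$, (1) bounds its modulus by $\|u\|e^{-c_2r}/\Xi$.

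**Step 4. Summing over neurons.** There are $N$ neurons, each with $\|u\|\le N^3$ and outgoing weights at most $N^2$. If $\ln N\le c_2r/7$, then
$$\big|\mathbb E[\hat G_j(X)e^{-3\mathrm iZ_j}]\big|\le N^6e^{-c_2r}/\Xi\le c_0/(2\Xi).$$
Thus $\mathbb E|F_j(X)-\hat G_j(X)|^2\ge c_0^2/(4\Xi^2)$ for each $j\le m$. These bounds sum to $4\varepsilon^2$, contradicting (2). ∎

**Corollary 3 (Width at depth two).** For $n,\varepsilon$ as in Theorem 2, let $N^*$ be the least width $N\ge n$ at which $G$ contains $\varepsilon$-tickets for all of $\mathcal F(n,2)$ with probability at least $1/2$. Under each of the three initializations,
$$cr\le\ln N^*\le Cr^*.$$

At $\varepsilon=n^{-1/100}$, every law in Theorem 2 needs width at least $\exp(cn^{1/50})$. So no such law achieves width polynomial in both $n$ and $1/\varepsilon$. Our last theorem applies to all depths and needs no independence.

**Theorem 4 (No logarithmic bound at any depth).** Let $\ell\ge2$, and let the weights of $G$ have any joint distribution. If
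$$2\le n\le N\le\min\big\{2^{c\sqrt{n/\ell}},\ n^{-4}\varepsilon^{-1/(\ell-1)}\big\},$$
then there is $F\in\mathcal F(n,\ell)$ such that, with probability at least $1-2^{-n}$, $G$ contains no $\varepsilon$-ticket for $F$. This remains true if all biases, and all weights after the first layer, may be chosen freely.

*Proof.* The hypothesis forces $n\ge\ell/c^2$, so $n$ is large.

**Step 1. The target.** Let $f:\mathbb R^e\to\mathbb R$ be the network of Lemma A.2. Replace its biases by weights from one more input, which is carried through the layers. This gives a bias-free network $\bar f$ of depth $\ell$ with $\bar f(1,y)=f(y)$, whose matrices have norm at most $n$.

Let $U$ be a uniformly random $(e+1)\times n$ matrix with orthonormal rows, independent of $G$. Put $F(x)=n^{-\ell}\bar f(Ux)$, which belongs to $\mathcal F(n,\ell)$.

Let $\Pi$ project onto $\ker U$, a uniformly random subspace of dimension at least $n/2$. For a fixed unit vector $u$, the variable $\|\Pi u\|^2$ has a beta distribution, and $\mathbb P(\|\Pi u\|<c_3)\le8^{-n}$ for a small constant $c_3$. There are at most $N2^n\le4^n$ masked rows. By Fubini's theorem we can fix $U$ so that, with probability at least $1-2^{-n}$, they all satisfy $\|\Pi u\|\ge c_3\|u\|$.

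**Step 2. A ball where the first layer is affine.** Given $\hat G$, draw $x_0\sim\mathcal N(0,\Pi/(16n))$ and let $\rho=c_3/(8N\sqrt n)$. Then $\|x_0\|\le1/2$ with probability at least $3/4$. A first-layer neuron with $u\neq0$ and bias $\beta$ has $|u\cdot x_0+\beta|\le\rho\|u\|$ with probability at most $4\rho\sqrt n/c_3=1/(2N)$.

So there is $x_0\in\ker U$ with $\|x_0\|\le1/2$ such that the first layer of $\hat G$ is affine on the ball of radius $\rho$ around $x_0$.

**Step 3. Comparison.** Restrict both networks to $x=x_0+\rho n^{-1/2}U^\top(1,y)$ with $y\in[-1,1]^e$. There $F(x)=n^{-\ell}\rho n^{-1/2}f(y)$, while $\hat G$ is computed with only $\ell-2$ hidden layers. By Lemma A.2 the error is at least
$$\frac{n^{-\ell}\rho n^{-1/2}}{4(20Nn^2)^{\ell-2}}=\frac{c_3}{32\cdot20^{\ell-2}(Nn^3)^{\ell-1}}>(Nn^4)^{-(\ell-1)}\ge\varepsilon.\qquad∎$$

**Example 5.** Fix any $\ell\ge2$ and any integer $k\ge1$, and take $\varepsilon=n^{-(k+4)(\ell-1)}$. For large $n$, width $n^k$ does not suffice, although $\ln(1/\varepsilon)=O(\ln n)$.

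## 6 Technical lemma: Removing the noise

A *sampling rule* for a law $\pi$ on $\mathbb R^n$ is a randomized procedure that inspects a first-layer row of $G$, and either rejects it or masks it. Given acceptance, the masked row must have law $\pi$.

**Lemma 6 (First-layer representation).** Let $n,\varepsilon$ be as in Theorem 1, and let $W\in\mathbb R^{n\times n}$ with $\|W\|\le1$. There are reals $a_1,\dots,a_K$ and laws $\pi_{jk}$ on $\{\|u\|\le n\}$, for $j\le n$ and $k\le K$, such that
$$\sum_{j=1}^n\Big(\sigma((Wx)_j)-\sum_ka_k\,\mathbb E_{u\sim\pi_{jk}}\sigma(u\cdot x)\Big)^2\le\frac{\varepsilon^2}{16}\qquad\text{for all }\|x\|\le1 .$$
Each $\pi_{jk}$ has a sampling rule that accepts with probability at least $p$. The quantities $K$, $\sum_k|a_k|$ and $1/p$ are at most $\exp(Cr^*)$.

The proof uses two tools. Let $\mathbb D=\{s\in\mathbb C:|s-1|<1\}$, and note that $\operatorname{Re}(1/s)>1/2$ on $\mathbb D$.

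**Lemma 7 (Noise with a complex level).** Let $0<|v|\le\kappa$, $\bar\kappa=\kappa\operatorname{sgn}v$, $s\in\mathbb D$ and $\lambda=1/(s\kappa)$. Let $\nu_s$ be the complex measure with an atom $e^{-\lambda|v|}$ at zero and density
$$p_s(y)=e^{-\lambda(|v|+y)}\sum_{k\ge1}\frac{(\lambda^2|v|)^ky^{k-1}}{k!\,(k-1)!}$$
at the point $y\operatorname{sgn}v$, for $y>0$. For real $s$ it is a probability law with mean $v$ and variance $2s\kappa|v|$. For all $s\in\mathbb D$ and $\theta\in\mathbb R$,
$$\hat\nu_s(\theta)=\exp\Big(\mathrm i\theta v-\frac{\theta^2|v|\kappa}{1/s-\mathrm i\theta\bar\kappa}\Big),\qquad|p_s(y)|\le\frac{2|v|}{|s|^2\kappa^2}\,e^{-y/(4\kappa)}.\tag{4}$$
In particular $|\hat\nu_s(\theta)|\le1$.

*Proof.* The series
$$\sum_{k\ge0}\frac{(z/2)^{2k}}{k!\,(k+1)!}=\frac2\pi\int_{-1}^1e^{z\tau}\sqrt{1-\tau^2}\,d\tau$$
has modulus at most $e^{|\operatorname{Re}z|}$. Taking $z=2\lambda\sqrt{|v|y}$ gives
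$$|p_s(y)|\le|\lambda|^2|v|\exp\big(-\operatorname{Re}\lambda\,(\sqrt y-\sqrt{|v|})^2\big).$$
The density bound follows from $\operatorname{Re}\lambda\ge1/(2\kappa)$ and $(\sqrt y-\sqrt{|v|})^2\ge y/2-|v|$.

For real $s$, the measure $\nu_s$ is the law of $\operatorname{sgn}v$ times a sum of $\mathrm{Poisson}(\lambda|v|)$ independent exponential variables of rate $\lambda$. Its transform is $\exp(\mathrm i\theta v/(1-\mathrm i\theta s\bar\kappa))$, which equals the expression in (4). Both sides are holomorphic in $s$, so the identity holds on $\mathbb D$. ∎

**Lemma 8 (Stable extrapolation).** For each integer $D\ge2$ there are nodes $s_1,\dots,s_{2D}\in[\frac12,1]$, a point $s_*\in(0,2/D]$, and reals $b_k$ with $\sum_kb_k=1$ and $\sum_k|b_k|\le e^{CD}$, with the following property. Put $Tf=\sum_kb_kf(s_k)$. If $f$ is holomorphic on $\mathbb D$, $H$ is harmonic on $\mathbb D$, and $|f|\le H$ on the circle $|s-1|=1-1/D$, then
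$$|Tf|\le C\,H(s_*).$$

*Proof.* Let $\rho=1-1/D$ and $g(z)=f(1-\rho z)=\sum_kg_kz^k$. Write $\langle\cdot\rangle$ for the average over the unit circle. Define
$$Sg=\sum_{k<D}(1-k/D)g_k=\langle g\,\mathcal K_D\rangle,$$
where $\mathcal K_D(\vartheta)\le\min\{D,\pi^2/(D\vartheta^2)\}$ is the Fejér kernel on $[-\pi,\pi]$.

Let $Ig$ be the polynomial interpolating $g$ at $2D$ equally spaced points $z_k$ of $[0,\frac1{16}]$, endpoints included. Define $Tf=SIg$, so that $s_k=1-\rho z_k$. Clearly $T1=1$. Each Lagrange basis polynomial has modulus at most $(64e)^{2D}$ on the unit circle, which gives $\sum_k|b_k|\le e^{CD}$.

Let $\omega(z)=\prod_k(z-z_k)$. For $|z|=1/4$, Hermite's formula gives
$$|g(z)-Ig(z)|=\Big|\frac1{2\pi\mathrm i}\oint_{|z'|=1}\frac{\omega(z)\,g(z')\,dz'}{\omega(z')(z'-z)}\Big|\le\frac43\,9^{-D}\langle|g|\rangle .$$
Cauchy's estimates then give $|S(g-Ig)|\le(4/9)^{D}\langle|g|\rangle\le\langle|g|\rangle/D$. Hence $|Tf|\le\langle|g|(\mathcal K_D+1/D)\rangle$.

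The Poisson kernel at the point $\rho$ is at least $D/(1+D^2\vartheta^2)$, and therefore at least $c(\mathcal K_D+1/D)$. Poisson's formula for $z\mapsto H(1-\rho z)$ proves the claim with $s_*=1-\rho^2$. ∎

*Proof of Lemma 6.* **Step 1. Parameters.** We work with the scaled entries $v=tW_{ji}$ and make the following choices.

| Initialization | $t$ | $\kappa$ | $V$ |
|---|---|---|---|
| Hyperbolic | $L^{-4}$ | $120L(\lvert v\rvert+t/\sqrt n)$ | $240L$ |
| Uniform | $1$ | $6\sqrt{\lvert v\rvert}$ | $6n^{1/4}$ |
| Gaussian | $r^{1/2}L^{-4}$ | $6\sqrt{\lvert v\rvert}$ | $6n^{1/4}t^{-1/2}$ |

In the uniform and Gaussian cases, call an entry *large* if $|v|>L^{-5}$. For large entries and zero entries, set $\kappa=0$ instead and let $\nu_s$ be the point mass at $v$. All other entries are *ordinary*. They satisfy $|v|\le\kappa\le L^{-2}$, and we give them the measure $\nu_s$ of Lemma 7.

The columns of $W$ have norm at most 1, so Hölder's inequality gives
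$$\sum_j|v_{ji}|\kappa_{ji}\le t^2V\qquad\text{for every }i.\tag{5}$$
Apply Lemma 8 with $D=\lceil C_1V/\varepsilon^2\rceil$ for a large constant $C_1$. In all three cases, $L\le D\le\min\{Cr^*,n^{0.3}\}$. Ordinary entries also satisfy $D^2|v|/\kappa^2\le n^{0.6}$.

**Step 2. Laws that a mask can produce.** We modify $\nu_s$ into a measure $\tilde\nu_s$.

- For an ordinary entry, move all mass outside $\{n^{-5}\le|u|\le1\}$ to zero.
- For a large entry, use the uniform law between $v-n^{-4}\operatorname{sgn}v$ and $v$.
- For a zero entry, change nothing.

Let $\pi_{jk}$ be the product of the laws $\tilde\nu_{s_k}$ along row $j$. Put $a_k=b_k/t$ and $K=2D$. Under $\pi_{jk}$ we have $\|u\|^2\le n+t^2\le n^2$.

For $s\in[\frac12,1]$, (4) gives $p_s(y)\le8|v|\kappa^{-2}e^{-y/(4\kappa)}$. In the uniform and Gaussian cases this is at most $2/9$. In the hyperbolic case it is at most $12|v|/(\kappa y)\le1/(10Ly)$. So $p_s$ lies below the initial density on $[n^{-5},1]$. Keeping a weight with probability equal to the ratio of the density of $\tilde\nu_s$ to the initial density produces exactly $\tilde\nu_s$. Weights at zero entries are pruned.

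At a large entry we keep the weight and use rejection sampling. This succeeds with probability at least $n^{-4}e^{-v^2/2}/3$. A row has at most $t^2L^{10}$ large entries, and $\sum_iv_{ji}^2\le t^2$. We may therefore take $p=\exp(-Ct^2L^{11})\ge\exp(-Cr^*)$. In the hyperbolic case there are no large entries and $p=1$.

**Step 3. Extrapolating the unmodified laws.** Fix a row $v$ of $tW$ and $\|x\|\le1$. Put $Q=\sum_ix_i^2|v_i|\kappa_i$. Let $\Phi_s(\xi)=\prod_i\hat\nu_{s,i}(\xi x_i)$, which for real $s$ is the characteristic function of $u\cdot x$. By (4),
$$\Phi_s(\xi)=e^{\mathrm i\xi v\cdot x}e^{-\phi(s)},\qquad\phi(s)=\sum_i\frac{\xi^2x_i^2|v_i|\kappa_i}{1/s-\mathrm i\xi x_i\bar\kappa_i}.$$
Unless $\phi$ vanishes identically, it has positive real part on $\mathbb D$. Then $\phi^{2/3}$ is holomorphic with argument in $[-\pi/3,\pi/3]$, and
$$|e^{-\phi}-1|\le\min\{2,|\phi|\}\le2|\phi|^{2/3}\le4\operatorname{Re}\phi^{2/3}.$$
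Also $|\phi(s_*)|\le2\xi^2Q/D$. Applying Lemma 8 with $H=2$ and with $H=4\operatorname{Re}\phi^{2/3}$ gives
$$|T\Phi(\xi)-e^{\mathrm i\xi v\cdot x}|\le C\min\{1,(\xi^2Q/D)^{2/3}\}.$$
Insert this in (3). The linear term is exact, because $u$ has mean $v$ at every node. The integral converges at zero because $4/3>1$. We obtain
$$\Big|\sum_kb_k\,\mathbb E_{u\sim\otimes_i\nu_{s_k,i}}\sigma(u\cdot x)-\sigma(v\cdot x)\Big|\le C\sqrt{Q/D}.\tag{6}$$

**Step 4. The effect of the modification.** On the circle $|s-1|=1-1/D$ we have $|s|\ge1/D$. There (4) gives $|p_s(y)|\le2n^{0.6}e^{-yL^2/4}$. So the integral of $(1+y)|p_s(y)|$ outside $[n^{-5},1]$ is at most $n^{-4}$. For every entry, large or not, the transforms of $\tilde\nu_s$ and $\nu_s$ thus differ by at most $n^{-4}\min\{2,|\theta|\}$ on this circle.

Define $\tilde\Phi_s$ from $\tilde\nu_s$ as in Step 3. It is holomorphic in $s$. Since $|\hat\nu_s|\le1$, telescoping the product gives $|\tilde\Phi_s(\xi)-\Phi_s(\xi)|\le2n^{-3}\min\{2,|\xi|\}$ on the circle. By Lemma 8, the function $\Delta=T(\tilde\Phi-\Phi)$ satisfies
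$$|\Delta(\xi)|\le Cn^{-3}\min\{1,|\xi|\}.$$
At the real nodes, both laws have $\mathbb E\|u\|^2\le n^2$. This gives the further bound $|\operatorname{Re}\Delta(\xi)|\le e^{CD}\xi^2$, which we use for $|\xi|\le n^{-3}e^{-CD}$. By (3), the modification changes the sum in (6) by at most
$$\frac{|\Delta'(0)|}2+\frac1{2\pi}\int_{\mathbb R}\frac{|\operatorname{Re}\Delta(\xi)|}{\xi^2}\,d\xi\le Cn^{-3}D .$$

**Step 5. Summing over rows.** By (5), the values of $Q$ over the $n$ rows sum to at most $t^2V$. After division by $t$, the Euclidean norm of the error is at most $C\sqrt{V/D}+Cn^{-5/2}D/t$. This is at most $\varepsilon/4$ when $C_1$ and $n_0$ are large. ∎

## 7 Related Work

The closest positive result is that of Burkholz (2022). Her idea of keeping many copies of each target neuron underlies Step 2 of Theorem 1. Earlier lower bounds are of a different kind. Pensia et al. (2020) prove a logarithmic one by counting masks. Ferré et al. (2026) prove a bound of order $1/\varepsilon$ when only whole neurons may be removed. Yehudai and Shamir (2019) prove exponential lower bounds for random features, whereas weight pruning can choose among $2^n$ features for each neuron.

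Theorem 2 uses the fact that the spectrum of a neuron lies on a line, as in Eldan and Shamir (2016). The laws in Lemma 7 are the transition laws of the branching diffusion of Feller (1951). Extrapolation to zero noise appears in measurement-error statistics (Cook and Stefanski, 1994), and the inversion of random erasures appears in population recovery (Moitra and Saks, 2013).

An exponential separation between all adjacent depths is due to Safran (2026b). Lemma A.2 is a quantitative statement of that kind, in the form needed here. Like Safran (2026a), it eliminates a layer by restricting the input.

## 8 Conclusion

The additional layer in the strong lottery ticket theorems is essential. Without it, logarithmic overparameterization fails at every depth. At depth two, uniform and Gaussian networks need stretched-exponential width even for constant accuracy. The hyperbolic law restores polynomial width at each fixed accuracy and every depth.

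Our bounds are asymptotic and their constants are large. The matching lower bounds are proved only for $\ell=2$; for deeper networks we have the weaker Theorem 4. Since one more layer makes pruning efficient, extending Theorem 2 to depth $\ell$ would separate depth $\ell$ from depth $\ell-1$ for Lipschitz targets at constant accuracy. For large $\ell$, separations of this kind meet open problems on threshold circuits (Vardi and Shamir, 2020). Depth three is the natural next case.

## References

- R. Burkholz. Most activation functions can win the lottery without excessive depth. *NeurIPS*, 2022.
- J. R. Cook and L. A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *JASA*, 1994.
- R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- W. Feller. Diffusion processes in genetics. *Second Berkeley Symposium*, 1951.
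- D. Ferré, F. Giroire, F. Mallmann-Trenn, and E. Natale. Structured vs. unstructured pruning: An exponential gap. arXiv:2603.02234, 2026.
- J. Frankle and M. Carbin. The lottery ticket hypothesis: Finding sparse, trainable neural networks. *ICLR*, 2019.
- E. Malach, G. Yehudai, S. Shalev-Shwartz, and O. Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. *ICML*, 2020.
- A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.
- L. Orseau, M. Hutter, and O. Rivasplata. Logarithmic pruning is all you need. *NeurIPS*, 2020.
- A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma, and D. Papailiopoulos. Optimal lottery tickets via SubsetSum: Logarithmic over-parameterization is sufficient. *NeurIPS*, 2020.
- V. Ramanujan, M. Wortsman, A. Kembhavi, A. Farhadi, and M. Rastegari. What's hidden in a randomly weighted neural network? *CVPR*, 2020.
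- I. Safran. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. *COLT*, 2026a.
- I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026b.
- G. Vardi and O. Shamir. Neural networks with small weights and depth-separation barriers. *NeurIPS*, 2020.
- G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

## Appendix A: Technical Results

**Lemma A.1 (Masked rows are noisy).** Under the hypotheses of Theorem 2, there are orthonormal vectors $w_1,\dots,w_m\in\mathbb R^n$, with $m\ge n/64$, such that with probability at least $1-1/n$ the implication (1) holds for every $j$ and every scalar multiple $\theta$ of a masked row.

*Proof.* **Step 1. Blocks.** Let $m=8^J$ be the largest power of 8 not exceeding $n/8$. Split the first $8m$ coordinates into blocks of size 8, indexed by $b\le m$. Draw independent uniform unit vectors $q_b\in\mathbb R^8$. For an orthogonal $m\times m$ matrix $A$ chosen below, let $w_j$ equal $A_{jb}q_b$ on block $b$ and zero outside the blocks. It suffices to bound the failure probability jointly over $G$ and $(q_b)$, since we can then fix $(q_b)$.

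Consider one first-layer row $g$. For $S\subseteq\{1,\dots,8\}$, let $g_{b,S}$ be its block $b$ with the entries outside $S$ set to zero. Define
$$R_b=\Big(\varepsilon^2+\min_{S:\,g_{b,S}\ne0}\sin^2\angle(g_{b,S},q_b)\Big)^{-1}\le\varepsilon^{-2},$$
where an empty minimum equals 1. Conditionally on $g$, we have $\mathbb P(R_b>y)\le Cy^{-7/2}$. So $R_b$ is conditionally dominated in distribution by a variable $R_*$, independent of $g$, with $\mathbb ER_*^2\le C$. The pairs $(g_b,R_b)$ are i.i.d. over $b$.

Let $\theta$ be $\tau_0$ times a masked version of $g$. The $w_j$ span the same space as the $q_b$, so
$$\varepsilon^2\|\theta\|^2+\|\theta^\perp\|^2\ge\mathcal E:=\sum_b\|\theta_b\|^2/R_b .$$
We assume the premise of (1) and show that $\mathcal E\ge c\varepsilon^2r$.

**Step 2. Uniform and Gaussian laws.** Scaling $g$ does not affect the claim, so take the standard law. Let $\mu=1$ in the uniform case and $\mu=\sqrt r$ in the Gaussian case. All first-layer weights are bounded by $\mu$, except with probability $2nNe^{-r/2}\le1/(2n)$. With $H$ an orthogonal Hadamard matrix of order $m/2$, take
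$$A=\frac1{\sqrt2}\begin{pmatrix}I&H\\I&-H\end{pmatrix}.$$
Let $j'=j\pm m/2$. Both $|\theta\cdot(w_j+w_{j'})|$ and $|\theta\cdot(w_j-w_{j'})|$ are at least 1. The first inequality gives a block with $\|\theta_b\|\ge1/\sqrt2$, so $|\tau_0|\ge1/(4\mu)$. The second gives $\sum_b\|\theta_b\|\ge\sqrt m/2$.

For $\Lambda>0$, separate the blocks according to whether $\|\theta_b\|>\Lambda R_b$. A nonzero block has $\|\theta_b\|\ge|\tau_0|\min_i|g_{b,i}|$. Hence
$$\frac{\sqrt m}2\le\frac{\mathcal E}\Lambda+\sum_bY_b,\qquad Y_b=\Lambda R_b\,\mathbf 1\{\min_i|g_{b,i}|\le4\mu\Lambda R_b\}.$$
The $Y_b$ do not depend on the mask, on $\tau_0$ or on $j$. Since $|g_{b,i}|$ has density at most 1, we have $\mathbb EY_b\le32\mu\Lambda^2\,\mathbb ER_*^2$.

Choose $\Lambda^2=c/(\mu\sqrt m)$ so that $\mathbb E\sum_bY_b\le\sqrt m/8$. As $Y_b\le\varepsilon^{-2}$, Chernoff's bound gives $\sum_bY_b\le\sqrt m/4$, except with probability $\exp(-c\varepsilon^2\sqrt m)\le1/(2nN)$. Then, for all rows,
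$$\mathcal E\ge\Lambda\sqrt m/4\ge cn^{1/4}\mu^{-1/2}=c\varepsilon^2r.$$

**Step 3. A matrix with many scales.** Now let the law be arbitrary. Let $H$ be the symmetric orthogonal Hadamard matrix of order 2, and let
$$P_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad P_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
With $I$ the identity of order 2, set
$$A=\frac1{\sqrt J}\sum_{l=1}^J\big(P_3^{\otimes(l-1)}\otimes P_1\otimes I^{\otimes(J-l)}\big)\otimes\big(H^{\otimes(J+l)}\otimes I^{\otimes(J-l)}\big).$$
The summands are symmetric, square to the identity and anticommute, so $A$ is orthogonal. Their supports are disjoint. Thus row $j$ is supported on disjoint sets $I_{j1},\dots,I_{jJ}$ of sizes $s_l=2^{J+l}\ge m^{1/3}$, and $|A_{jb}|=(Js_l)^{-1/2}$ on $I_{jl}$.

**Step 4. No law serves all scales.** Let $\psi(y)=y\mathbf 1\{y\le1\}$, and for $\tau\ge0$ define
$$Y_b(\tau)=R_b\sum_S\psi(\tau\|g_{b,S}\|/R_b).$$
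Summing geometric series gives $\sum_lY_b(\tau\sqrt{s_l})\le CR_b$. Hence $\sum_l\mathbb EY_1(\tau\sqrt{s_l})\le C_2$ for all $\tau$, where $C_2$ is an absolute constant.

Since $\psi(y)=\min\{y,1\}-\mathbf 1\{y>1\}$, each $Y_b$ is a difference of two nondecreasing functions of $\tau$ with values in $[0,256\varepsilon^{-2}]$. Apply Hoeffding's inequality at $O(J\varepsilon^{-2})$ brackets, as in the proof of the Glivenko–Cantelli theorem. This gives
$$\mathbb P\Big(\sup_\tau\Big|\frac1{s_l}\sum_{b\in I_{jl}}Y_b(\tau)-\mathbb EY_1(\tau)\Big|>\frac1J\Big)\le CJ\varepsilon^{-2}e^{-cs_l\varepsilon^4/J^2}\le e^{-n^{1/4}}.$$
Here $\ln N\le n^{0.02}L$. So with probability at least $1-1/n$, no such deviation occurs for any $g$, $j$ or $l$.

Separate the blocks according to whether $\|\theta_b\|>\Lambda R_b|A_{jb}|$. With $\tau=|\tau_0|\sqrt J/\Lambda$,
$$2\le\sum_b|A_{jb}|\,\|\theta_b\|\le\frac{\mathcal E}\Lambda+\frac\Lambda J\sum_l\frac1{s_l}\sum_{b\in I_{jl}}Y_b(\tau\sqrt{s_l})\le\frac{\mathcal E}\Lambda+\frac{\Lambda(C_2+1)}J .$$
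Taking $\Lambda=J/(C_2+1)$ gives $\mathcal E\ge\Lambda\ge c\ln n=c\varepsilon^2r$. ∎

**Lemma A.2 (Losing one layer).** Let $\ell\ge2$, $2\le N\le2^{c\sqrt{n/\ell}}$ and $\eta=1/(20Nn^2)$. There is a ReLU network $f:\mathbb R^e\to\mathbb R$ with $\ell-1$ hidden layers, with input dimension and widths at most $n/2-1$, and with weights and biases in $[-1,1]$, that has the following property. Every ReLU network with $\ell-2$ hidden layers of width at most $N$, with any weights and biases, differs from $f$ by at least $\eta^{\ell-2}/4$ somewhere on $[-1,1]^e$.

*Proof.* Put $d=\lceil16\ln(2N)\rceil$, $e_k=1+(k-1)d$ and $\rho_k=\eta^{\ell-1-k}$. For $k=1,\dots,\ell-1$ we build $f_k$ on $\mathbb R^{e_k}$ with $k$ hidden layers. We show that every network with $k-1$ hidden layers of width at most $N$ has error at least $\rho_1/4$ on $[-\rho_k,\rho_k]^{e_k}$. Then $f=f_{\ell-1}$ proves the lemma. The function $f_1(z)=\sigma(z)$ starts the induction.

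**Step 1. Construction.** There is a list $b_1,\dots,b_P\in\{\pm1\}^{e_k}$, made of opposite pairs and of length $P\le Ce_k$, such that for every $a$ at least $P/8$ of its members satisfy $|a\cdot b_p|\ge\|a\|/2$. Indeed, a random sign vector satisfies this inequality with probability at least $3/16$, by the Paley–Zygmund inequality. The sets $\{b:|a\cdot b|\ge\|a\|/2\}$ have VC dimension $O(e_k)$. So some sample of size $O(e_k)$ matches all their probabilities to within $1/16$, and we add its negatives.

Cut $[0,\rho_{k+1}]$ into $P$ equal pieces. Let $\gamma$ be the continuous curve in $\mathbb R^{e_k}$ with $\gamma(0)=0$ and derivative $b_p$ on piece $p$. For $x\in[0,\rho_{k+1}]^d$, define
$$\Psi(x)=\frac1{2d}\sum_{i=1}^d\gamma(x_i),\qquad f_{k+1}(z,x)=f_k(z-\Psi(x)).$$
This adds one hidden layer, consisting of the neurons $\sigma(\pm z_i)$ and $P$ shifted copies of each $\sigma(x_i)$. These neurons also define $f_{k+1}$ for all other $x$. The new width is $2e_k+dP\le C\ell d^2\le n/2-1$. Every first-layer neuron of $f_k$ reads a single coordinate with weight $\pm1$, so all weights and biases stay in $[-1,1]$.

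**Step 2. Eliminating a layer.** Take a competing network with $k$ hidden layers, and draw $x$ uniformly from $[0,\rho_{k+1}]^d$. Consider the cube $z\in\Psi(x)+[-\rho_k,\rho_k]^{e_k}$, which lies in $[-\rho_{k+1},\rho_{k+1}]^{e_k}$. A first-layer preactivation $a\cdot z+a'\cdot x+\beta$ can change sign on this cube only if $a\ne0$ and
$$|a\cdot\Psi(x)+a'\cdot x+\beta|<\rho_k\sqrt{e_k}\,\|a\|.\tag{7}$$
On piece $p$, the expression inside the absolute value has slope $a\cdot b_p/(2d)+a_i'$ in $x_i$. Since the $b_p$ come in opposite pairs, this slope has modulus at least $\|a\|/(4d)$ on at least $P/16$ pieces.

The probability that no $x_i$ falls in such a piece is at most $(15/16)^d\le1/(2N)$. If some $x_i$ does, condition on its piece and on the other coordinates. Then (7) has probability at most $8\eta dP\sqrt{e_k}\le0.4/N$.

By a union bound over the $N$ neurons, some $x$ makes the whole first layer affine on the cube. There the competitor is computed with $k-1$ hidden layers, while $f_{k+1}$ is a translate of $f_k$. The induction hypothesis completes the proof. ∎
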